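# Markov chains whose linear functionals are all Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Feigin and Tweedie observed that every linear functional of their measure-valued chain for the Dirichlet process is a Markov chain, with a transition law that does not depend on the starting point. We determine all chains with this property. For probability measures on an infinite Polish space, they are exactly the recursions $P_n=(1-Y_n)R_n+Y_nP_{n-1}$ with i.i.d. pairs $(Y_n,R_n)$. More generally, on any infinite-dimensional Borel subset of $\mathbb R^\infty$ the property forces a transition $x\mapsto Ax+B$ with $A$ a random scalar. This fails on every finite-dimensional convex body. On compact sets of dimension $d$ and diameter one it holds up to a Wasserstein error $2/\sqrt d$, and this order is sharp. On an infinite-dimensional state space, such a chain is Harris ergodic if and only if $A$ vanishes with positive probability.

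## 1. *Introduction*

Let $\Xi$ be a Polish space and $\Pi(\Xi)$ the set of its Borel probability measures. Let $\alpha=MQ$ with $M>0$ and $Q\in\Pi(\Xi)$. Feigin and Tweedie [**6**] obtained the law $\Delta(\alpha)$ of Ferguson's Dirichlet process [**7**] as the invariant measure of the chain

$$P_n=(1-Y_n)\,\delta_{X_n}+Y_nP_{n-1}, \tag{1}$$

where the $X_n\sim Q$ and $Y_n\sim\mathrm{Beta}(M,1)$ are all independent. Their analysis rests on the fact that $\int g\,dP_n$ is a real Markov chain for every $g$. They showed that these real chains are Harris ergodic under a logarithmic moment condition, whereas $\{P_n\}$ is not Harris ergodic if $\alpha$ has a diffuse part. Rates of convergence were found by Guglielmi and Tweedie [**9**] and Jarner and Tweedie [**12**], and a finite-dimensional vector version was treated by Erhardsson [**4**]. Hjort [**11**] changed the law of $Y_n$, and Favaro *et al.* [**5**] replaced $\delta_{X_n}$ by a random measure with several atoms.

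All these chains have Markov linear functionals for the same visible reason: the old state is multiplied by a scalar and something independent of it is added. We ask whether there can be any other reason. This question does not seem to have been considered.

In infinite dimensions there is none, and no continuity, convexity or moment assumption is needed (Theorem 1, the main result). For infinite $\Xi$ this identifies the measure-valued chains (Theorem 2). It also shows that only the trivial ones are reversible with respect to an infinite-dimensional law (Theorem 3). In finite dimensions there are other chains. We describe all of them on convex bodies of dimension at least two (Theorem 4), and find the order of their greatest distance from a scalar recursion (Theorem 5). The lemma behind Theorem 1 also decides Harris ergodicity (Theorem 6). In particular it settles the purely atomic case of (1), which is not covered in [**6**] (Theorem 7).

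We work in $\mathbb R^\infty$ with the product topology, and regard $\mathbb R^d$ as a subspace. Let $V$ be the space of finite linear combinations of coordinates. A *flat* is an affine subspace, and the *dimension* of a set is that of its affine hull. We write $\Lambda[\cdot]$ for the law of a random element. Let $K$ be a Markov kernel on a Borel set $S\subset\mathbb R^\infty$, and put $K_x=K(x,\cdot)$. The property in question is

$$f\in V,\quad x,z\in S,\quad f(x)=f(z)\quad\Longrightarrow\quad K_x\circ f^{-1}=K_z\circ f^{-1}. \tag{L}$$

This is the usual lumpability condition: each $f\in V$ maps the chain to a Markov chain whose transition law is the same for all initial distributions. It clearly holds if

$$K_x=\Lambda[Ax+B]\qquad(x\in S) \tag{2}$$

for some random element $(A,B)$ of $\mathbb R\times\mathbb R^\infty$. We then call $K$ a *random homothety*.

The closest earlier result that we know is due to Burke and Rosenblatt [**2**]. They showed that if every function of a finite chain is Markov, whatever the initial law, then the transition matrix is $aI+(1-a)U$, where $U$ has identical rows and $a$ is real. This is the case in which $S$ is the vertex set of a simplex. The Markov property of individual coordinates is a much weaker requirement; see Bielecki *et al.* [**1**]. Our results follow a pattern familiar from exchangeability: true mixtures in the infinite case, and signed or approximate mixtures in the finite case (Kerns and Székely [**15**], Diaconis and Freedman [**3**]).

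## 2. *Existence of a representation*

Condition (L) allows any two transitions to be coupled as they would be under (2).

LEMMA 1. *Suppose that* (L) *holds. Let $x,z\in S$ and $\ell\in V$ satisfy $\ell(z-x)=1$. If $U\sim K_x$ and $Z\sim K_z$, then*

$$Z-\ell(Z)(z-x)\overset{d}{=}U-\ell(U)(z-x). \tag{3}$$

*Consequently, for any $x,z\in S$, the laws $K_x$ and $K_z$ have a coupling $(U,Z)$ with $Z-U=T(z-x)$ for a real random variable $T$.*

*Proof.* The linear map $q(y)=y-\ell(y)(z-x)$ satisfies $q(x)=q(z)$. For each $f\in V$ we may therefore apply (L) to $f\circ q\in V$, and the Cramér–Wold theorem gives (3). A suitable $\ell$ exists whenever $x\ne z$. Using regular conditional laws, we may then arrange that $q(U)=q(Z)$ and take $T=\ell(Z-U)$. If $x=z$, take $U=Z$. ∎

The difficulty is to pass from couplings of pairs to one coupling of all the transitions. We shall read $A$ off a single transition, from a state $z$ at which some functional is much larger than its typical value on $B$. The next lemma supplies such states. Its proof uses the standard estimate for Christoffel functions. Write $|z|_k$ for the largest modulus of the first $k$ coordinates of $z$.

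LEMMA 2. *Let $U$ be a random element of an infinite-dimensional Borel set $S\subset\mathbb R^\infty$. Let $F\subset\mathbb R^\infty$ be finite, $\epsilon>0$ and $k\geqslant1$. Then there are $z\in S$ and $\ell\in V$ such that*

$$\ell=0\ \text{ on }F,\qquad \ell(z)=1,\qquad \mathbb P\big(|\ell(U)|\,(1+|z|_k)>\epsilon\big)<\epsilon. \tag{4}$$

*Proof.* Choose a non-empty compact set $D\subset S$ with $\mathbb P(U\notin D)<\epsilon/2$. Since $V$ separates points, every linear form on a finite-dimensional subspace extends to a member of $V$. So if $D$ is finite-dimensional, we may take $z\in S$ outside the span of $D\cup F$, and $\ell$ vanishing on that span with $\ell(z)=1$.

Suppose that $D$ is infinite-dimensional. Let $W$ consist of the restrictions to $D$ of those members of $V$ that vanish on $F$. It has finite codimension in the space of all restrictions, so it is infinite-dimensional. Put $\|w\|^2=\mathbb E[w(U)^2;\,U\in D]$. We claim that for every $n$ there are $w\in W$ and $z\in D$ with

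$$w(z)=1,\qquad \|w\|^2\leqslant 1/n. \tag{5}$$

This is clear if some non-zero $w\in W$ has $\|w\|=0$. Otherwise take orthonormal $e_1,\dots,e_n\in W$ and put $s=\sum e_i^2$. Since $\mathbb E[s(U);\,U\in D]=n$, some $z\in D$ has $s(z)\geqslant n$. Then $w=\sum e_i(z)e_i/s(z)$ has $w(z)=1$ and $\|w\|^2=1/s(z)$, which proves (5).

As $|\cdot|_k$ is bounded on $D$, Chebyshev's inequality gives (4) when $n$ is large. ∎

THEOREM 1. *Let $S\subset\mathbb R^\infty$ be an infinite-dimensional Borel set. A Markov kernel on $S$ satisfies* (L) *if and only if it is a random homothety. The law of $(A,B)$ in* (2) *is unique.*

*Proof.* Assume (L). After a translation we may suppose that $0\in S$. Let $U^x\sim K_x$. Fix $x_1\in S\setminus\{0\}$ and $h\in V$ with $h(x_1)=1$. For a finite set $F$ with $\{0,x_1\}\subset F\subset S$, let $\mathcal M_F$ be the set of laws of pairs $(A,B)$ that satisfy (2) for all $x\in F$. This set is weakly closed. It is also tight, because the laws of $B$ and $Ax_1+B$ are prescribed and

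$$A=h(Ax_1+B)-h(B). \tag{6}$$

Hence $\mathcal M_F$ is compact. We show that it is not empty.

Lemma 2, with $k=n$ and $\epsilon=1/n$, gives $z_n\in S$ and $\ell_n\in V$ such that $\ell_n=0$ on $F$, $\ell_n(z_n)=1$, and

$$\ell_n(U^0)\to0,\qquad \ell_n(U^0)\,z_n\to0\qquad\text{in probability.} \tag{7}$$

Take $Z_n\sim K_{z_n}$ and define

$$A_n=\ell_n(Z_n),\qquad B_n=Z_n-A_nz_n. \tag{8}$$

For $x\in F$ we have $\ell_n(z_n-x)=1$, so (3) gives

$$A_nx+B_n\overset{d}{=}U^x-\ell_n(U^x)(z_n-x). \tag{9}$$

Since $\ell_n(x)=\ell_n(0)$, condition (L) shows that $\ell_n(U^x)$ has the law of $\ell_n(U^0)$. By (7), the right side of (9) therefore tends to $U^x$ in probability. Thus $\Lambda[A_nx+B_n]\to K_x$ for every $x\in F$. By (6) the sequence $(A_n,B_n)$ is tight, and any weak limit point of its laws belongs to $\mathcal M_F$.

Since $\mathcal M_F\cap\mathcal M_{F'}=\mathcal M_{F\cup F'}$, the compact sets $\mathcal M_F$ have the finite intersection property. Any law in their intersection satisfies (2) for all $x\in S$.

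For uniqueness, fix one set $F$ and the corresponding $z_n,\ell_n$. If $(A,B)$ satisfies (2), we may take $Z_n=Az_n+B$ in (8). As $B\sim K_0$, it follows from (7) that

$$(A_n,B_n)=\big(A+\ell_n(B),\ B-\ell_n(B)z_n\big)\to(A,B)$$

in probability. The laws of the $(A_n,B_n)$ do not depend on the representation chosen, so neither does their limit. ∎

## 3. *Chains of probability measures*

Fix bounded Borel functions $g_1,g_2,\dots$ on $\Xi$ whose integrals separate probability measures. They can always be chosen continuous, and on $[0,1]$ the monomials will do. For a finite signed measure $\mu$ put

$$\iota(\mu)=\Big(\int g_i\,d\mu\Big)_{i\geqslant1}.$$

Two signed measures with the same total mass and the same image are equal, by the Jordan decomposition of their difference. Hence $\iota$ preserves the affine dimension of subsets of $\Pi(\Xi)$. Being Borel and injective on $\Pi(\Xi)$, it is also a Borel isomorphism of $\Pi(\Xi)$ onto a Borel subset of $\mathbb R^\infty$.

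For a kernel on $\Pi(\Xi)$, condition (L) now says that, for $g$ in the linear span of the $g_i$, the law of $\int g\,dP_1$ given $P_0=\mu$ depends only on $\int g\,d\mu$.

THEOREM 2. *Suppose that $\Xi$ is infinite. A kernel $K$ on $\Pi(\Xi)$ satisfies* (L) *if and only if there is a random element $(Y,R)$ of $[0,1]\times\Pi(\Xi)$ such that*

$$K_\mu=\Lambda[(1-Y)R+Y\mu]\qquad(\mu\in\Pi(\Xi)). \tag{10}$$

*The law of $(Y,(1-Y)R)$ is unique.*

*Proof.* Sufficiency is clear, and uniqueness follows from Theorem 1. Assume (L), and take $(A,B)$ from Theorem 1. Choose distinct points $\xi_1,\xi_2,\dots$ of $\Xi$. Almost surely there are probability measures $\mu_j$ with

$$A\,\iota(\delta_{\xi_j})+B=\iota(\mu_j)\qquad\text{for all }j.$$

The random signed measure $\beta=\mu_1-A\delta_{\xi_1}$ has total mass $1-A$ and image $B$. Hence $\beta+A\delta_{\xi_j}=\mu_j\geqslant0$ for all $j$.

The cases $j=1,2$ together give $\beta\geqslant0$, so $A\leqslant1$. Also $A\geqslant-\beta\{\xi_j\}\to0$. Put $Y=A$ and $R=\beta/(1-A)$, with $R$ arbitrary when $A=1$. Then $\iota((1-Y)R+Y\mu)=A\,\iota(\mu)+B$, which gives (10). ∎

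In particular, when $\Xi$ is infinite, the Markov property for the span of one separating sequence implies it for all bounded Borel functions. It also implies convergence. Unless $K$ is the identity we have $Y_1\cdots Y_n\to0$ a.s. for i.i.d. copies $(Y_k,R_k)$ of $(Y,R)$. The usual backward iteration then shows that the chain converges weakly, from every starting point, to the law of the stick-breaking series

$$\sum_{k\geqslant1}Y_1\cdots Y_{k-1}(1-Y_k)R_k .$$

Two natural weakenings of (L) are not sufficient for Theorem 2.

First, indicator functions do not suffice. Let $P_n$ be the empirical measure of a sample of fixed size from $P_{n-1}$. Then $P_n(C)$ is a Markov chain for each Borel set $C$. But every point mass is absorbing, which in (10) would force $Y=1$.

Secondly, one initial distribution does not suffice. Take $\alpha$ diffuse and run the stationary version of (1) backwards. Its linear functionals are stationary Markov chains. Each step deletes an atom, so (10) could hold only with $Y=0$. This would make successive states independent, which they are not.

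One may ask whether a reversible chain could take the place of (1). The answer is no, apart from the trivial chains that either stay put or draw afresh. The proof is related to the fact that linear regressions force spherical symmetry (Hardin [**10**]). Compare also Weiss [**18**] on the reversibility of linear processes.

THEOREM 3. *Suppose that $\Xi$ is infinite, and that $K$ satisfies* (L) *on $\Pi(\Xi)$. If $K$ is reversible with respect to a probability measure $\pi$ that is not carried by a finite-dimensional flat, then*

$$K_\mu=p\,\delta_\mu+(1-p)\,\pi\qquad(\mu\in\Pi(\Xi))$$

*for some $p\in[0,1]$.*

*Proof.* By (10) and invariance, it is enough to prove that $Y\in\{0,1\}$ a.s. Suppose not. Then the numbers $\lambda_n=\mathbb EY^n$ are strictly decreasing.

Let $H\subset L^2(\pi)$ consist of the functions $u(\mu)=\int g\,d\mu$ that have $\pi$-mean zero, where $g$ is in the span of $1,g_1,g_2,\dots$. If $H$ were finite-dimensional, all coordinates of $\iota(\mu)$ would be $\pi$-a.s. affine functions of finitely many of them, contrary to the hypothesis. So $H$ is infinite-dimensional.

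For $u\in H$, equation (10) shows that $K(u^n)-\lambda_nu^n$ is a polynomial in $u$ of degree less than $n$. For $n=1$ it vanishes, since $\pi$ is invariant. Let $u,v\in H$ be orthogonal. As $K$ is self-adjoint,

$$\lambda_1\langle v,u^n\rangle=\langle v,K(u^n)\rangle=\lambda_n\langle v,u^n\rangle+\sum_{k<n}c_{nk}\langle v,u^k\rangle$$

for suitable constants $c_{nk}$. We have $\langle v,1\rangle=\langle v,u\rangle=0$, and $\lambda_n\ne\lambda_1$ for $n\geqslant2$. By induction, $\langle v,u^n\rangle=0$ for all $n$.

It follows that $\int u^n\,d\pi$ has derivative zero along every great circle of the unit sphere of $H$. Hence all unit vectors of $H$ have the same moments, and so the same $L^\infty$ norm $c<\infty$. Take orthonormal $u_1,\dots,u_m\in H$. Applying the bound $c$ to a countable dense set of unit combinations gives $\sum u_i^2\leqslant c^2$ a.s. Integration gives $m\leqslant c^2$, which is impossible for large $m$. ∎

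The theorem applies to $\pi=\Delta(\alpha)$ whenever $\alpha$ has infinite support. Indeed, by (1) in stationarity, a finite-dimensional flat carrying $\Delta(\alpha)$ would contain $\delta_\xi$ for $Q$-almost every $\xi$.

## 4. *Failure in finite dimensions*

On a convex body, (2) survives as an identity for moments, but the law of $(A,B)$ is replaced by a functional that need not be positive. The map from a density for $(A,B)$ to the densities of $Ax+B$ is the X-ray transform. Part (i) below is therefore a polynomial counterpart of John's description of the range of that transform [**13**].

THEOREM 4. *Let $S\subset\mathbb R^d$ be compact and convex, with non-empty interior.*

(i) *Suppose that $d\geqslant2$. A kernel $K$ on $S$ satisfies* (L) *if and only if there is a linear functional $\mathcal E$ on the polynomials in $(a,b)\in\mathbb R\times\mathbb R^d$ such that*

$$\int p\,dK_x=\mathcal E[p(ax+b)] \tag{11}$$

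*for all $x\in S$ and all polynomials $p$. The functional $\mathcal E$ is unique.*

(ii) *For every $d\geqslant1$, there is a kernel on $S$ that satisfies* (L) *and is not a random homothety.*

*Proof.* We begin with two remarks that are valid for all $d\geqslant1$. Under (11), the moments of $\theta\cdot y$ under $K_x(dy)$ depend on $x$ only through $\theta\cdot x$. Since $S$ is compact, this gives (L). Moreover, (11) determines the polynomial $\mathcal E[(ta+\theta\cdot b)^n]$ for $(\theta,t)$ in the non-empty open cone

$$\Omega=\{(\theta,\theta\cdot x):\ \theta\neq0,\ x\in\operatorname{int}S\}\subset\mathbb R^{d+1}.$$

Its coefficients give the values of $\mathcal E$ on all monomials of degree $n$, so $\mathcal E$ is unique.

(i) Assume (L) and fix $n\geqslant0$. Let $H_x=\{(\theta,\theta\cdot x):\theta\in\mathbb R^d\}$. By (L), the formula

$$\Phi(\theta,\theta\cdot x)=\int(\theta\cdot y)^n\,K_x(dy)$$

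defines a function on $\bigcup_{x\in S}H_x$. On each hyperplane $H_x$ it is a homogeneous polynomial of degree $n$.

Let $O\subset\mathbb R^{2d+2}$ be the set of pairs $\big((\theta,\theta\cdot x),(\eta,\eta\cdot x)\big)$ with $x\in\operatorname{int}S$ and $\theta,\eta$ linearly independent. It is open, being the image of a submersion. Fix $v\in\Omega$. Since $d\geqslant2$, the open set $\{w:(v,w)\in O\}$ is non-empty, so it contains a basis $w_0,\dots,w_d$ of $\mathbb R^{d+1}$.

For all $v'$ near $v$ we have $(v',w_i)\in O$, so each line $v'+\mathbb Rw_i$ lies in some $H_x$. Thus, in the coordinates given by this basis, $\Phi$ is a polynomial of degree at most $n$ in each variable separately on a box about $v$. By Lagrange interpolation it is a polynomial on that box. The cone $\Omega$ is connected because $d\geqslant2$. Hence $\Phi$ agrees on $\Omega$ with a single polynomial $\Phi_n$, which is homogeneous of degree $n$.

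Define $\mathcal E$ on monomials of degree $n$ by equating coefficients in

$$\mathcal E[(ta+\theta\cdot b)^n]=\Phi_n(\theta,t).$$

Let $x\in S$, possibly on the boundary. The set of $\theta$ with $(\theta,\theta\cdot x)\in\Omega$ is open. It is non-empty, since it contains every non-zero $\theta$ orthogonal to $x-x_0$, where $x_0$ is any interior point. So (11) holds for $p(y)=(\theta\cdot y)^n$ on an open set of $\theta$, and therefore for all $\theta$. Powers of linear forms span the polynomials, and (11) follows.

(ii) We may suppose that $0\in\operatorname{int}S$. Let $\Gamma$ be a Euclidean ball about the origin of $\mathbb R\times\mathbb R^d$, of radius $r$ so small that $aS+b\subset S$ for all $(a,b)\in\Gamma$. Let $\Gamma'$ be the concentric ball of radius $r/2$. Put

$$\rho=c\,(1_\Gamma-2\cdot1_{\Gamma'}),\qquad k(x,y)=\int\rho(a,y-ax)\,da,$$

where $c>0$ is chosen so that $\int\rho=1$. This is possible because $2\cdot2^{-(d+1)}<1$.

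Every line meets $\Gamma$ in a chord at least twice as long as its chord in $\Gamma'$, since $\sqrt{r^2-s^2}\geqslant2\sqrt{r^2/4-s^2}$ for $0\leqslant s\leqslant r/2$. Hence $k\geqslant0$, and $k$ is a transition density on $S$. It satisfies (11) with $\mathcal E$ equal to integration against $\rho$, so it satisfies (L).

If it also satisfied (2), then $(A,B)$ would be bounded, by (6). By uniqueness of $\mathcal E$, the law of $(A,B)$ would have the same moments as $\rho$, and would therefore have density $\rho$. This is impossible, since $\rho<0$ on $\Gamma'$. ∎

Thus Theorem 2 is false for every finite $\Xi$ with at least two points. The next result measures the failure. Let $W_1$ and $W_2$ denote the Wasserstein distances of orders one and two.

THEOREM 5. (i) *Let $S\subset\mathbb R^d$ be a compact set of dimension $d\geqslant1$, and give $\mathbb R^d$ any norm. If $K$ satisfies* (L) *on $S$, there is a random pair $(A,B)$ such that*

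$$\sup_{x\in S}W_2\big(K_x,\Lambda[Ax+B]\big)\leqslant\frac{2\operatorname{diam}S}{\sqrt d}. \tag{12}$$

*Here $Ax+B$ is not required to lie in $S$. For $d\geqslant2$ there is a kernel satisfying* (L) *on the Euclidean unit sphere for which the left side is at least $1/(1+\sqrt d)$ for every pair $(A,B)$.*

(ii) *Let $\Xi$ have $N\geqslant2$ points, and give $\Pi(\Xi)$ the distance $\max_C|\mu(C)-\nu(C)|$. If $K$ satisfies* (L) *on $\Pi(\Xi)$, there is a random element $(Y,R)$ of $[0,1]\times\Pi(\Xi)$ such that*

$$\sup_\mu W_1\big(K_\mu,\Lambda[(1-Y)R+Y\mu]\big)\leqslant 2/N. \tag{13}$$

*For some such $K$, the left side is at least $1/N$ for every $(Y,R)$.*

*Proof.* We use the construction (8) with a random state $z$. Suppose that $\ell$ is linear, $\ell(z)=1$ and $Z-U=T(z-x)$. Put $A=\ell(Z)$ and $B=Z-Az$. Then $Ax+B-U=(T-A)(z-x)$ and $A=\ell(U)+T(1-\ell(x))$. Hence

$$Ax+B-U=\ell(x)\,(Z-U)-\ell(U)\,(z-x). \tag{14}$$

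(i) Choose affine coordinates in which the ellipsoid of least volume containing $S$ is the Euclidean unit ball, and carry the given norm $\|\cdot\|$ over to these coordinates. John's theorem [**14**] provides Euclidean unit vectors $u_i\in S$ and weights $c_i>0$, finite in number, with $\sum c_iu_iu_i^{\mathsf T}=I$. Taking traces gives $\sum c_i=d$. Let $\zeta=u_i$ with probability $c_i/d$. Then

$$\mathbb E(\zeta\cdot y)^2=|y|^2/d\leqslant1/d\qquad(y\in S). \tag{15}$$

Given $\zeta$, let $Z\sim K_\zeta$, and put $A=\zeta\cdot Z$ and $B=Z-A\zeta$.

Now fix $x\in S$. Apply Lemma 1 conditionally on $\zeta$ to obtain $U$, with conditional law $K_x$, such that $Z-U=T(\zeta-x)$. Then $U$ is independent of $\zeta$. By (14),

$$\|Ax+B-U\|\leqslant\big(|\zeta\cdot x|+|\zeta\cdot U|\big)\operatorname{diam}S,$$

and (15) gives (12).

For the lower bound, let $K_x$ be uniform on the equator $\{y:|y|=1,\ x\cdot y=0\}$. If $\theta\cdot x=\theta\cdot z$ and $x\ne z$, the reflection exchanging $x$ and $z$ fixes $\theta$ and carries $K_x$ to $K_z$. So (L) holds. Suppose that the left side of (12) equals $\epsilon<1$. Then $(A,B)$ is square integrable, and for every unit vector $x$,

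$$\mathbb E(A+x\cdot B)^2\leqslant\epsilon^2,\qquad \mathbb E|Ax+B|^2\geqslant(1-\epsilon)^2.$$

Averaging over $x$ gives

$$\mathbb EA^2+\mathbb E|B|^2/d\leqslant\epsilon^2,\qquad \mathbb EA^2+\mathbb E|B|^2\geqslant(1-\epsilon)^2.$$

Hence $1-\epsilon\leqslant\epsilon\sqrt d$, as required.

(ii) Repeat the construction with $z=\delta_\xi$ and $\ell(\nu)=\nu\{\xi\}$, where $\xi$ is uniform on $\Xi$. Then $A=Z\{\xi\}\in[0,1]$, and $B$ is a positive measure of mass $1-A$. So $(A,B)$ has the form $(Y,(1-Y)R)$. By (14), the distance from $A\mu+B$ to $U$ is at most $\mu\{\xi\}+U\{\xi\}$. This has mean $2/N$, because $U$ is independent of $\xi$.

For the lower bound, take the deterministic transition $\mu\mapsto(\kappa-\mu)/(N-1)$, where $\kappa$ is counting measure. It satisfies (L), and it sends $\delta_\xi$ to a measure with no mass at $\xi$. The error at $\delta_\xi$ is therefore at least $\mathbb E[Y+(1-Y)R\{\xi\}]$. The average of this quantity over $\xi$ is at least $1/N$. ∎

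## 5. *The scope of Harris ergodicity*

We call a kernel *Harris ergodic* if it has an invariant probability measure $\pi$ and $K^n_x\to\pi$ in total variation for every $x$. This is equivalent to aperiodic positive Harris recurrence.

The argument of [**6**] against Harris ergodicity follows the positions of the atoms of $P_n$. We show that the obstruction lies in (L) and the dimension alone. It is akin to the absence of quasi-invariant measures on infinite-dimensional spaces (Sudakov [**17**]).

THEOREM 6. *Let $K$ satisfy* (L) *on an infinite-dimensional Borel set $S\subset\mathbb R^\infty$, and let $(A,B)$ be as in Theorem* 1. *The following are equivalent:*

(a) *$K$ is Harris ergodic;*

(b) *$K$ is $\phi$-irreducible for some non-zero measure $\phi$, and has an invariant probability measure;*

(c) $\mathbb P(A=0)>0$.

*Proof.* Under (c) we have $K_x\geqslant\mathbb P(B\in\cdot\,,\,A=0)$ for all $x$. This is Doeblin's condition, which gives (a), with convergence uniform in $x$. Also (a) gives (b) with $\phi=\pi$. It remains to derive a contradiction from (b) when $A\neq0$ a.s. Let $\pi$ be the invariant probability measure.

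We use the existence of small sets (Meyn and Tweedie [**16**], theorem 5.2.2). For an irreducible kernel on a countably generated space there are a measurable set $C$, accessible from every state, a probability measure $\nu$ with $\nu(C)=1$, an integer $m\geqslant1$ and a number $\gamma>0$ such that

$$K^m_x\geqslant\gamma\nu\qquad(x\in C). \tag{16}$$

Accessibility and invariance give $\pi(C)>0$. Iterating (2), we have $K^m_x=\Lambda[A'x+B']$ with $A'\ne0$ a.s.

We first show that $C$ is finite-dimensional. Suppose not. Let $U\sim\nu$, fix an integer $N>1/\gamma$, and let $\epsilon>0$. Successive applications of Lemma 2 to $C$ give $z_j\in C$ and $\ell_j\in V$, for $1\leqslant j\leqslant N$, with

$$\ell_j(z_i)=0\quad(i<j),\qquad\ell_j(z_j)=1,\qquad\mathbb P(|\ell_j(U)|>\epsilon)<\epsilon.$$

For $\ell=\sum c_j\ell_j$ we have $\ell(z_j)=c_j+\sum_{i<j}c_i\ell_i(z_j)$. Choose $c_j\in\{0,1,\dots,2j-2\}$ in turn so that $|\ell(z_j)-\ell(z_i)|\geqslant1$ for all $i<j$. This is possible because each $i$ excludes at most two integers. Then

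$$\mathbb P(|\ell(U)|\leqslant N^2\epsilon)\geqslant1-N\epsilon.$$

The $N$ events

$$\{\,|A'\ell(z_j)+\ell(B')|\leqslant N^2\epsilon,\ \ |A'|>2N^2\epsilon\,\}$$

are disjoint. By (16), each has probability at least $\gamma(1-N\epsilon)-\mathbb P(|A'|\leqslant2N^2\epsilon)$. Letting $\epsilon\to0$ gives $N\gamma\leqslant1$, contrary to the choice of $N$.

Hence $\pi$ charges a finite-dimensional flat. We finish with an argument due to Furstenberg [**8**]. Let $r$ be the least dimension of a flat of positive $\pi$-measure. Distinct $r$-dimensional flats meet in $\pi$-null sets. So the greatest mass of such a flat is attained, and the family $\mathcal F$ of flats attaining it is finite.

The random map $\tau(x)=Ax+B$ is a.s. an affine bijection of $\mathbb R^\infty$. For $L\in\mathcal F$, invariance gives $\pi(L)=\mathbb E\,\pi(\tau^{-1}L)$, so $\tau^{-1}L\in\mathcal F$ a.s. by maximality. Thus $\tau$ a.s. permutes $\mathcal F$. Let $J$ be the union of the members of $\mathcal F$. The chain can leave neither $S\cap J$ nor $S\setminus J$. The first set has positive $\pi$-measure, and the second is non-empty because $S$ is infinite-dimensional. This contradicts irreducibility. ∎

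We return to the Dirichlet process. Let $f=(f_1,f_2,\dots):\Xi\to\mathbb R^\infty$ be Borel. With $X_n,Y_n$ as in (1), consider the vector of functionals

$$G_n=(1-Y_n)f(X_n)+Y_nG_{n-1}. \tag{17}$$

The positive half of the next theorem is essentially known, from [**6**] in dimension one and from [**4**] for finite-dimensional vectors. We include a short proof.

THEOREM 7. *Suppose that $\int\log(1+|f_i|)\,d\alpha<\infty$ for each $i$. The chain* (17) *is Harris ergodic on some non-empty absorbing Borel set if and only if $f(X_1)$ lies a.s. in a finite-dimensional flat. In particular, the chain* (1) *is Harris ergodic on some non-empty absorbing Borel subset of $\Pi(\Xi)$ if and only if $\alpha$ has finite support.*

*Proof.* Suppose that (17) is Harris ergodic on $S$. Since $Y_1\ne0$ a.s., Theorem 6 shows that $S$ is finite-dimensional. Starting from $x\in S$, we see that $f(X_1)=(G_1-Y_1x)/(1-Y_1)$ lies a.s. in the affine hull of $S$.

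Conversely, let $L$ be a flat of least dimension carrying the law of $f(X_1)$. It is absorbing, and we let $K$ be the kernel of (17) on $L$. By theorem 4 of [**6**], the logarithmic condition makes every $f_i$ a.s. integrable with respect to $P\sim\Delta(\alpha)$. Such a $P$ is a.s. carried by $f^{-1}L$. So $\pi=\Lambda[\int f\,dP]$ is an invariant probability measure on $L$. We may assume that $L$ is not a point.

Starting from $x$, we have

$$G_m=w_0x+\sum_{i=1}^m w_if(X_i),\qquad w_0=Y_1\cdots Y_m,\quad w_i=(1-Y_i)Y_{i+1}\cdots Y_m.$$

The vector $(w_0,\dots,w_m)$ has a density on the simplex and is independent of the $X_i$. Let $D_m$ be the event that $f(X_1),\dots,f(X_m)$ affinely span $L$. By minimality, the support of the law of $f(X_1)$ spans $L$, so $\mathbb P(D_m)\to1$.

On $D_m$, given $w_0$ and the $X_i$, the sum $\sum_{i\geqslant1}w_if(X_i)$ has a density on the flat $(1-w_0)L$. Continuity of translation in $L^1$ and dominated convergence give

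$$\|K^m_x-K^m_{x'}\|_{TV}\leqslant\mathbb P(D_m^c)+\omega_m(x-x')\qquad(x,x'\in L),$$

where $\omega_m$ is bounded and $\omega_m(v)\to0$ as $v\to0$.

Now run two copies of (17) with the same innovations, one from $x$ and one from $G_0'\sim\pi$. Their difference at time $n$ is $Y_1\cdots Y_n(x-G_0')$, which tends to zero a.s. Therefore

$$\limsup_{n\to\infty}\|K^{n+m}_x-\pi\|_{TV}\leqslant\mathbb P(D_m^c).$$

Letting $m\to\infty$ proves Harris ergodicity on $L$.

For the last assertion take $f(\xi)=\iota(\delta_\xi)$, so that $G_n=\iota(P_n)$. The points $f(\xi)$ are affinely independent, so a finite-dimensional flat contains only finitely many of them. This proves necessity. If $\alpha$ has finite support, the convergence just proved applies on the absorbing set of probability measures carried by that support. ∎
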